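# The Evaluation Complexity Of Maximizing A Trimmed Mean Of Concave Profits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Thiele select orders by maximizing the average of the $K$ lowest of $N$ historical profits, and show that this problem is convex when the profits are concave. We study how many evaluations of a single scenario's profit and supergradient are needed to solve it. We consider Lipschitz concave profits on a compact convex set of arbitrary dimension, and measure the accuracy $\varepsilon$ relative to the product of the Euclidean Lipschitz constant and diameter. We obtain: (a) a randomized algorithm that uses $O(N+N/(\varepsilon\sqrt K)+\varepsilon^{-2})$ evaluations, (b) a lower bound for all randomized algorithms, for every $N$ and $K$, small $\varepsilon$ and large dimension, (c) as a consequence, the exact order $\Theta(\varepsilon^{-2}+N/(\varepsilon\sqrt K))$ when $\varepsilon^{-2/3}\le K\le\varepsilon^{-2}$, which improves on the earlier upper bounds by a factor of up to $\varepsilon^{-1/3}$, and (d) operation counts for multi-item and multi-period newsvendor problems with divisible orders.

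## 1 Introduction

A risk-averse newsvendor who holds $N$ past observations of the demand can value an order by discarding its most favorable outcomes and averaging the $K$ that remain. Bertsimas and Thiele [3] proposed this criterion. Their central result, Theorem 2.2 of [3], converts its maximization into a convex problem, and into a linear one for piecewise linear concave profits. The criterion is the empirical conditional value-at-risk of Rockafellar and Uryasev [14]. Convexity, however, does not tell us how much work a solution requires. Only $K$ scenarios matter at any given order, but they change with the order and must be found again among the $N$.

Besbes and Mouchtaki [4] and, under risk aversion, Besbes and Rieger [5] have studied the statistical value of the observations. Our question is computational. For affine profits and a fixed number of decision variables, Ogryczak and Tamir [13] solve the problem in time linear in $N$. With many variables and general concave profits, the usual measure of work is the number of scenario evaluations needed to reach accuracy $\varepsilon$. For bounded profits, and up to logarithmic factors, two bounds are available. Levy et al. [11] use $N/(K\varepsilon^2)$ evaluations, and show that this is optimal when the number of scenarios is unrestricted and $K/N$ is fixed. Carmon and Hausler [7] use $N\varepsilon^{-2/3}+\varepsilon^{-2}$ evaluations. They build on the work of Carmon et al. [8] and Asi et al. [2] for $K=1$, where this bound is optimal. To our knowledge, these are the best upper bounds to date, and the complexity between the two extremes has remained open.

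We show that there is an intermediate range of $K$ in which neither bound is optimal. Our contributions are the following:

1. We give an algorithm whose number of evaluations is $O(N+N/(\varepsilon\sqrt K)+\varepsilon^{-2})$, with no logarithmic factor and no dependence on the dimension. The profits need not be smooth.

2. We prove that this is optimal up to a universal constant, in large dimension, when $\varepsilon^{-2/3}\le K\le\varepsilon^{-2}$.

3. We prove that the two earlier bounds are optimal, up to logarithmic factors, on either side of this range. For bounded profits, the worst-case complexity is thus determined up to such factors at every trimming factor.

Several of our tools are known. Woodworth and Srebro [16] combined Moreau envelopes with accelerated variance reduction for plain averages, assuming exact proximal steps. We use the acceleration of Allen-Zhu [1] in the simplified form of Zhou et al. [17]. Replacing proximal steps by inner subgradient loops goes back to Lan [10] and Thekumparampil et al. [15]. The lower bound combines the parallel chains of [16] with the idea in [8] of hiding each link in a random scenario.

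The new ingredient of the algorithm is its allocation of effort. The inner loop for a scenario has a length that grows with how far that scenario lies inside the tail. We then prove that, on average along the iterates, the total of these weights is $O(K)$. Inner loops of equal length would only recover the bound $N/(K\varepsilon^2)$.

**Structure of the paper:** Section 2 describes the model and states the main theorem. Section 3 contains the algorithm and Section 4 the lower bound. Section 5 treats newsvendor problems, and Section 6 concludes.

## 2 The Data-Driven Framework

### 2.1 Trimming and Scenario Evaluations

Let $\pi(\mathbf Q,\mathbf d)$ be the profit of the orders $\mathbf Q\in\mathbb R^n$ under the demand $\mathbf d$, and let $\mathbf d_1,\dots,\mathbf d_N$ be the observations. A trimming factor $\alpha\in[0,1]$ leaves $K=\lfloor N(1-\alpha)+\alpha\rfloor$ scenarios; this number is denoted $N_\alpha$ in [3]. The problem is:

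$$\max_{\mathbf Q\in\mathcal Q}\ \frac1K\sum_{k=1}^K\pi(\mathbf Q,\mathbf d_\cdot)_{(k)},\tag{1}$$

where the subscript $(k)$ indicates the $k$-th lowest of the $N$ profits.

**Theorem 2.1 (Bertsimas and Thiele [3])** *Problem (1) is equivalent to:*

$$\max_{\mathbf Q\in\mathcal Q,\ \phi\in\mathbb R}\ \phi+\frac1K\sum_{i=1}^N\min\{0,\ \pi(\mathbf Q,\mathbf d_i)-\phi\},\tag{2}$$

*which is a convex problem if $\mathcal Q$ is convex and $\pi$ is concave in $\mathbf Q$.*

At a given $\mathbf Q$, the maximum over $\phi$ is attained at the $K$-th lowest profit and equals the objective of (1).

Throughout, norms are Euclidean and we make the following assumptions:

- $\mathcal Q$ is a known nonempty compact convex set of diameter at most $D$.
- Each $\pi(\cdot,\mathbf d_i)$ is concave and $G$-Lipschitz on $\mathbb R^n$.
- The profits are accessed through *evaluations*. An evaluation takes any pair $(i,\mathbf Q)$ and returns $\pi(\mathbf Q,\mathbf d_i)$ and a supergradient, which is a fixed function of $(i,\mathbf Q)$.

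An *$\varepsilon$-solution* is a point of $\mathcal Q$ whose objective in (1) is within $\varepsilon GD$ of the optimum. Let $q^*(N,K,\varepsilon)$ be the least $q$ such that some randomized algorithm, making at most $q$ evaluations, returns an $\varepsilon$-solution with probability at least $2/3$ on every instance in every dimension.

### 2.2 The Cost of the Data-Driven Problem

**Theorem 2.2 (Evaluation complexity)** *Let $1\le K\le N$ and $0<\varepsilon\le1/36$. The following bounds hold with universal constants.*

*(a) We have:*

$$q^*(N,K,\varepsilon)=O\Big(N+\frac{N}{\varepsilon\sqrt K}+\frac1{\varepsilon^2}\Big).\tag{3}$$

*(b) We have:*

$$q^*(N,K,\varepsilon)=\Omega\Big(\frac1{\varepsilon^2}+N\min\Big\{\frac1{\varepsilon^{2/3}},\ \frac1{\varepsilon\sqrt K},\ \frac1{K\varepsilon^2}\Big\}\Big).\tag{4}$$

*This already holds in a dimension polynomial in $N$ and $1/\varepsilon$, for profits that lie in an interval of length $GD$ on $\mathcal Q$.*

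*(c) If $\varepsilon^{-2/3}\le K\le\varepsilon^{-2}$, then:*

$$q^*(N,K,\varepsilon)=\Theta\Big(\frac1{\varepsilon^2}+\frac N{\varepsilon\sqrt K}\Big).\tag{5}$$

**Proof:** Part (a) is proved in Section 3 and part (b) in Section 4. In the range of (c), the middle term achieves the minimum in (4), and $N\le N/(\varepsilon\sqrt K)$. □

**Comparison with earlier bounds:** Suppose that the profits lie in an interval of length $GD$ on $\mathcal Q$. Each entry below is the coefficient of $N$ in a bound of the form $\varepsilon^{-2}+N\cdot(\text{entry})$. The earlier bounds are given up to logarithmic factors.

| Range | Earlier upper bound | Upper bound (3) | Lower bound (4) |
|---|---|---|---|
| $K\le\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ [7] | no gain | $\varepsilon^{-2/3}$ |
| $\varepsilon^{-2/3}\le K\le\varepsilon^{-4/3}$ | $\varepsilon^{-2/3}$ [7] | $1/(\varepsilon\sqrt K)$ | $1/(\varepsilon\sqrt K)$ |
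| $\varepsilon^{-4/3}\le K\le\varepsilon^{-2}$ | $1/(K\varepsilon^2)$ [11] | $1/(\varepsilon\sqrt K)$ | $1/(\varepsilon\sqrt K)$ |
| $K\ge\varepsilon^{-2}$ | $1/(K\varepsilon^2)$ [11] | no gain | $1/(K\varepsilon^2)$ |

**Remarks:**

- The gain is largest at $K=\varepsilon^{-4/3}$. For $N\ge\varepsilon^{-5/3}$, the cost then falls from $N\varepsilon^{-2/3}$ to $N\varepsilon^{-1/3}$.
- If $K\le\varepsilon^{-2}$ and $N\le\sqrt K/\varepsilon$, then $q^*=\Theta(\varepsilon^{-2})$. The trimmed problem is then no harder, up to a constant, than a problem with one scenario.

## 3 The Algorithm

We change signs and units. Let $X=\mathcal Q/D$ and $f_i(x)=-\pi(Dx,\mathbf d_i)/(GD)$. Then $X$ has diameter at most 1, and each $f_i$ is convex and 1-Lipschitz. We use the following notation:

| | |
|---|---|
| $F(x)$ | the average of the $K$ largest $f_i(x)$, |
| $\tau(x)$ | the $K$-th largest $f_i(x)$, |
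| $x^*,\ F^*$ | a minimizer and the minimum of $F$ on $X$, |
| $z=(x,\tau)$ | a decision together with a threshold, |
| $e=(0,1)$ | the unit vector of the threshold, |
| $\rho=N/K$ | the inverse of the fraction retained. |

The objective of Problem (2) becomes:

$$\Phi(z)=\tau+\frac1K\sum_{i=1}^Nh_i(z),\qquad h_i(z)=\max\{0,f_i(x)-\tau\}.$$

We have $\Phi(x,\tau)\ge F(x)$, with equality at $\tau=\tau(x)$. Let $z^*=(x^*,\tau(x^*))$.

### 3.1 The Starting Point

Choose $x_0\in X$ and compute $\tau_0=\tau(x_0)$ with $N$ evaluations. Let $Z=X\times[\tau_0-1,\tau_0+2]$, and let $\Pi_Z$ be the projection onto $Z$. The squared diameter of $Z$ is at most 10. Since $\tau(\cdot)$ is 1-Lipschitz, $Z$ contains $(x,\tau(x))+se$ for all $x\in X$ and $s\in[0,1]$.

The first lemma gives the rate of [11]. Its proof compares the iterates with a point whose threshold is slightly too high, a device that we will use again.

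**Lemma 3.1 (Warm start)** *For any integer $J\ge\rho$, $J$ further evaluations yield $\bar x\in X$ with $E[F(\bar x)]-F^*\le7\sqrt{\rho/J}$.*

**Proof:** Start at any point of $Z$ and take $J$ steps $z\leftarrow\Pi_Z(z-\eta g)$. Here $\eta=1/\sqrt{\rho J}$ and

$$g=e+\rho\,1_{\{f_i(x)>\tau\}}\,(\nabla f_i(x),-1),$$

where $i$ is uniform and $\nabla f_i(x)$ is the subgradient returned. Let $b=|\{i:f_i(x)>\tau\}|/K$. Given $z$, the mean of $g$ is a subgradient of $\Phi$ at $z$, its last component is $1-b$, and $E\|g\|^2\le1+2\rho b$.

Set $s=\eta\rho\le1$ and $\hat z=z^*+se\in Z$. If $z^+$ is the next iterate, then:

$$\Phi(z)-F^*+s(b-1)\le E\langle g,z-\hat z\rangle\le\frac{\|z-\hat z\|^2-E\|z^+-\hat z\|^2}{2\eta}+\frac\eta2+sb.$$

The terms $sb$ cancel. Averaging over the steps bounds the mean of $E[\Phi(z)]-F^*$ by $5/(\eta J)+\eta/2+s\le7\sqrt{\rho/J}$. We take for $\bar x$ the average of the $x$-components. □

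### 3.2 Smoothing

For $\mu>0$, define the Moreau envelopes and the smoothed objective:

$$\tilde h_i(z)=\min_w\Big\{h_i(w)+\frac{\|w-z\|^2}{2\mu}\Big\},\qquad\Psi(z)=\tau+\frac1K\sum_{i=1}^N\tilde h_i(z).$$

Each $\tilde h_i$ is convex, has a $(1/\mu)$-Lipschitz gradient, and satisfies $0\le\tilde h_i\le h_i$.

Since $h_i$ is $\sqrt2$-Lipschitz, every $w$ satisfies $h_i(z)\le h_i(w)+\|w-z\|^2/(2\mu)+\mu$. Hence $h_i(z+\mu e)\le\tilde h_i(z)$, and:

$$F(x)-\mu\ \le\ \Phi(z+\mu e)-\mu\ \le\ \Psi(z)\ \le\ \Phi(z).\tag{6}$$

We define the *activity* of scenario $i$ and the total activity by:

$$a_i(z)=\min\{1,\ h_i(z)/\mu\},\qquad A(z)=\frac1K\sum_{i=1}^Na_i(z).$$

The next lemma approximates a tangent of $\tilde h_i$, with both the cost and the error controlled by the activity.

**Lemma 3.2 (Cuts)** *Let $\nu>0$, $y\in\mathbb R^{n+1}$ and $a=a_i(y)$. With at most $128+\nu a$ evaluations, we can compute deterministically an affine function $\hat\ell\le\tilde h_i$ such that:*

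*(a) $\tilde h_i(y)-\hat\ell(y)\le16\mu a/\nu$,*

*(b) the slope of $\hat\ell$ in $\tau$ is at most $-a/8$.*

**Proof:** We drop the index $i$ and write $y=(x,\tau)$. One evaluation gives $a$. If $a=0$, we return $\hat\ell=0$. Assume now that $a>0$.

*Step 1: $h$ may be replaced by $ah$.* We claim that:

$$\tilde h(y)=\min_w\Big\{a\,h(w)+\frac{\|w-y\|^2}{2\mu}\Big\}.\tag{7}$$

This is clear if $a=1$. Otherwise $\mu a=f(x)-\tau$. Let $w=(x',\tau')$ attain the minimum in (7), and suppose that $h(w)>0$. Optimality gives $y-w=\mu a(g,-1)$ for some $g\in\partial f(x')$. Then $\tau'=f(x)$, and $f(x)\ge f(x')+\mu a\|g\|^2\ge f(x')$. This contradicts $h(w)>0$.

So $h(w)=0$, and the right side of (7) is at least $\tilde h(y)$. The reverse inequality holds because $ah\le h$.

*Step 2: the inner loop.* The envelope of an affine function $\ell$ is $\ell-\mu\|\nabla\ell\|^2/2$. Let $H(\ell)$ be its value at $y$. We maximize $H$ by the Frank–Wolfe method [9].

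Start from $\ell_0=0$. At step $t\ge0$, evaluate $f$ at the $x$-component of $w_t=y-\mu\nabla\ell_t$ and form a tangent $s_t$ of $ah$ at $w_t$. This tangent is zero if $h(w_t)=0$, and otherwise is $a$ times a tangent of $(x,\tau)\mapsto f(x)-\tau$. Set $\ell_{t+1}=(1-\gamma_t)\ell_t+\gamma_ts_t$ with $\gamma_t=2/(t+2)$.

All these functions lie below $ah$ and have gradients of norm at most $a\sqrt2$. Expanding the square gives:

$$H(\ell_{t+1})\ge H(\ell_t)+\gamma_t\big(s_t(w_t)-\ell_t(w_t)\big)-4\gamma_t^2\mu a^2.$$

Let $\xi_t=\tilde h(y)-H(\ell_t)$. We have $H(\ell_t)=\ell_t(w_t)+\|w_t-y\|^2/(2\mu)$, so (7) gives $\xi_t\le s_t(w_t)-\ell_t(w_t)$. Therefore $\xi_{t+1}\le(1-\gamma_t)\xi_t+4\gamma_t^2\mu a^2$, and by induction:

$$\xi_t\le\frac{16\mu a^2}{t+2},\qquad t\ge1.$$

Stop at $t=126+\lceil\nu a\rceil$ and let $\hat\ell$ be the envelope of $\ell_t$. Since $\ell_t\le h$, we have $\hat\ell\le\tilde h$. This proves (a) and the bound on the number of evaluations.

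*Step 3: the slope.* Let $-p$ be the slope of $\ell_t$ in $\tau$. By construction, $\ell_t(y)\le p\,h(y)$.

A tangent of $h$ at $y$, multiplied by $a/2$, lies below $h$. Comparing envelopes and using $h(y)\ge\mu a$, we obtain:

$$\tilde h(y)\ge\frac{a\,h(y)}2-\frac{\mu a^2}4\ge\frac{a\,h(y)}4.$$

Moreover, $\xi_t\le\mu a^2/8\le a\,h(y)/8$. Hence $p\,h(y)\ge H(\ell_t)\ge a\,h(y)/8$, which is (b). □

### 3.3 One Stage

Let $0<\theta\le1/2$, and set:

$$\mu=\frac\theta{\sqrt K},\qquad L=\frac\rho\mu,\qquad\eta=\frac1{5L\theta},\qquad\nu=\frac{512}\theta,\qquad S=\Big\lceil\frac4\theta\Big\rceil.$$

The function $\Psi$ is the average of the $N$ convex functions $\psi_i=\tau+\rho\tilde h_i$, whose gradients are $L$-Lipschitz.

Let $\lambda_i^y=\tau+\rho\hat\ell$, where $\hat\ell$ is the cut of Lemma 3.2 for scenario $i$ at $y$, and let $u_i(y)=\nabla\lambda_i^y$. We write $\lambda^y$ and $u(y)$ for the averages over $i$. The lemma gives $\lambda_i^y\le\psi_i$ and:

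$$\delta(y):=\Psi(y)-\lambda^y(y)\le\frac{\theta\mu}{32}A(y),\qquad\langle u(y),e\rangle\le1-\frac{A(y)}8.\tag{8}$$

A stage takes a point $x\in X$, computes $\tau(x)$, and sets $v=w_0=(x,\tau(x))$. It then runs epochs $r=1,\dots,S$, each as follows:

1. Set $w=w_{r-1}$. Compute and store $u_i(w)$ for all $i$, and their average $u(w)$. Set $y_{r,0}=\theta v+(1-\theta)w$.

2. For $j=0,\dots,N-1$, draw $i$ uniformly and set:
$$g=u_i(y_{r,j})-u_i(w)+u(w),\qquad v\leftarrow\Pi_Z(v-\eta g),\qquad y_{r,j+1}=\theta v+(1-\theta)w.$$

3. Let $w_r$ be a uniformly chosen point among $y_{r,1},\dots,y_{r,N}$.

The output $x'$ is the average of the $x$-components of $w_1,\dots,w_S$. All the points $v$, $w_r$ and $y_{r,j}$ lie in $Z$.

**Theorem 3.3 (Progress and cost of a stage)** *Let $\Gamma=F(x)-F^*$.*

*(a) We have $E[F(x')]-F^*\le\Gamma/4+10\mu$.*

*(b) The expected number of evaluations is $O\big(N/(\mu\sqrt K)+(1+\Gamma/\mu)/\mu^2\big)$.*

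**Proof:** If $\psi$ has an $L$-Lipschitz gradient and $\lambda\le\psi$ is affine, then:

$$\|\nabla\psi(z)-\nabla\lambda\|^2\le2L\big(\psi(z)-\lambda(z)\big)\quad\text{for all }z.\tag{9}$$

This follows by taking a gradient step of size $1/L$ on the nonnegative function $\psi-\lambda$.

*Step 1: the error of $g$.* Consider one iteration, which takes $(v,y)$ to $(v^+,y^+)$, and condition on the past. Then $E[g]=u(y)$. Let $B=\Psi(w)-\lambda^y(w)\ge0$. We insert $\nabla\psi_i(w)$ between $u_i(y)$ and $u_i(w)$ and apply (9) three times:

$$\begin{aligned}E\|g-\nabla\Psi(y)\|^2&\le\frac1N\sum_{i=1}^N\|u_i(y)-u_i(w)\|^2+\|u(y)-\nabla\Psi(y)\|^2\\&\le4LB+4L\delta(w)+2L\delta(y).\end{aligned}\tag{10}$$

*Step 2: one iteration.* Let $\hat z=z^*+\mu e\in Z$. Since $y^+-y=\theta(v^+-v)$, smoothness and Young's inequality give:

$$\Psi(y^+)\le\Psi(y)+\theta\langle g,v^+-v\rangle+\frac{\|g-\nabla\Psi(y)\|^2}{8L}+\frac52L\theta^2\|v^+-v\|^2.$$

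The projection satisfies $2\eta\langle g,v^+-\hat z\rangle\le\|v-\hat z\|^2-\|v^+-\hat z\|^2-\|v^+-v\|^2$. Define:

$$R=\frac52L\theta^2\big(\|v-\hat z\|^2-E\|v^+-\hat z\|^2\big).$$

Since $\theta/(2\eta)=\frac52L\theta^2$, these inequalities and (10) yield:

$$E[\Psi(y^+)]\le\Psi(y)+\theta\langle u(y),\hat z-v\rangle+\frac B2+\frac{\delta(w)}2+\frac{\delta(y)}4+R.$$

Because $\lambda^y$ is affine and $y=\theta v+(1-\theta)w$, the first two terms on the right add up to:

$$\delta(y)+\theta\lambda^y(\hat z)+(1-\theta)\big(\Psi(w)-B\big).$$

As $\theta\le1/2$, the terms in $B$ have a nonpositive sum. The shift in $\hat z$ now makes the activity appear. By (6) and (8):

$$\lambda^y(\hat z)=\lambda^y(z^*)+\mu\langle u(y),e\rangle\le F^*+\mu-\frac\mu8A(y).$$

Let $\Delta=\Psi-F^*+\mu$. By (6), $\Delta(x,\tau)\ge F(x)-F^*\ge0$ on $Z$. We bound $\delta(y)$ and $\delta(w)$ by (8), and use $\frac18-\frac5{128}\ge\frac1{16}$, to obtain:

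$$E[\Delta(y^+)]+\frac{\theta\mu}{16}A(y)\le(1-\theta)\Delta(w)+2\theta\mu+\frac{\theta\mu}{32}A(w)+R.\tag{11}$$

*Step 3: summation.* Let $\Delta_r=E[\Delta(w_r)]$, $A_0=0$, and, for $r\ge1$:

$$A_r=\frac1N\sum_{j=0}^{N-1}E[A(y_{r,j})].$$

We claim that $E[A(w_r)]\le A_r+1$. For $r\ge1$, the only candidate for $w_r$ that is missing from $A_r$ is $y_{r,N}$, and it contributes at most $\rho/N\le1$. For $r=0$, fewer than $K$ values $f_i(x)$ exceed $\tau(x)$, so $A(w_0)\le1$. We also have $\Delta_0\le\Gamma+\mu$, by (6).

Take expectations in (11), average over the $N$ iterations of each epoch, and sum over the epochs. The terms $R$ telescope. Since $L\theta^2/N=\mu$, their total is at most $25\mu$. We obtain:

$$\theta\sum_{r=1}^S\Big(\Delta_r+\frac\mu{32}A_r\Big)\le\Delta_0+25\mu+3\theta\mu S.$$

As $\theta S\ge4$, it follows that:

$$\frac1S\sum_{r=1}^S\Big(\Delta_r+\frac\mu{32}A_r\Big)\le\frac\Gamma4+10\mu.\tag{12}$$

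Part (a) follows from (12) and the convexity of $F$.

By Lemma 3.2, the expected cost of epoch $r$ is at most $256N+\nu K(A_{r-1}+1+A_r)$. By (12), the average of the $A_r$ is $O(1+\Gamma/\mu)$. Part (b) follows, since $S=O(1/(\mu\sqrt K))$ and $\nu KS=O(K/\theta^2)=O(1/\mu^2)$. □

### 3.4 Proof of Theorem 2.2 (a)

Let $\mu_j=2^{-j}/\sqrt K$. Lemma 3.1 with $J=N$ gives a point whose expected error is at most $7\mu_0$, after $2N$ evaluations in all.

For $j=1,2,\dots$, run a stage with $\theta=2^{-j}$ from the previous output. By Theorem 3.3 (a) and induction, the expected error after stage $j$ is at most $20\mu_{j-1}/4+10\mu_j=20\mu_j$. By Theorem 3.3 (b), stage $j$ therefore has expected cost $O(N/(\mu_j\sqrt K)+\mu_j^{-2})$.

Stop at the first $j\ge0$ with $20\mu_j\le\varepsilon$. If $j\ge1$, then $\mu_j>\varepsilon/40$. The bounds on the costs grow geometrically, so the expected total satisfies (3), and the expected error is at most $\varepsilon$.

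Finally, run this procedure with accuracy $\varepsilon/6$, and interrupt it if its cost exceeds six times the bound on the expected cost. By Markov's inequality, it fails with probability at most $1/6+1/6$. □

## 4 The Lower Bound

We use the set $X=\{x\in\mathbb R^n:x\ge0,\ \|x\|\le1\}$ and losses $f_i$ that are nonnegative, convex and 2-Lipschitz, with $f_i(0)\le1$. On $X$, their values will lie in $[0,2]$.

We first reduce to bounded queries. Replace $f_i$ by $\max\{f_i,\ 3(\|x\|-1)\}$. This changes nothing on $X$. For $\|x\|>4$, the new function equals $3(\|x\|-1)$ and reveals nothing. For $\|x\|\le4$, its evaluation can be derived from that of $f_i$.

It therefore suffices to consider algorithms that evaluate the original $f_i$ at points of norm at most 4. The modified instances satisfy our assumptions with $G=3$ and $D=2$, so an $\varepsilon$-solution has error at most $6\varepsilon$.

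### 4.1 Hidden Coordinates

Each instance depends on a finite set $\Lambda$ of labels and a uniformly random injection $\sigma:\Lambda\to\{1,\dots,n\}$. We write $x[v]$ for the coordinate $x_{\sigma(v)}$.

We will run the algorithm against a simulator that discloses $\sigma$ gradually. Let $R_j$ be the set of labels disclosed after $j$ evaluations, with $R_0=\emptyset$. Let $x^1,\dots,x^q$ be the queries and $x^{q+1}\in X$ the output.

**Lemma 4.1 (Hidden coordinates)** *Let $\beta>0$. Suppose that $x^j$ and $R_j$ are determined by the values of $\sigma$ disclosed in the first $j-1$ evaluations and by randomness independent of $\sigma$. If $n\ge|\Lambda|+128(q+1)|\Lambda|/\beta^2$, then with probability at least $7/8$:*

$$|x^j[v]|<\beta\qquad\text{for all }j\le q+1\text{ and all }v\notin R_{j-1}.\tag{13}$$

**Proof:** Condition on the independent randomness and on the values disclosed before step $j$. For $v\notin R_{j-1}$, the index $\sigma(v)$ is uniform over at least $n-|\Lambda|$ coordinates. At most $16/\beta^2$ coordinates of $x^j$ have absolute value $\beta$ or more. A union bound completes the proof. □

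We always take $n$ as in the lemma. In both constructions below, the simulated answers are the true ones on the event (13), so the simulated run coincides with the true run on that event.

The first bound is classical [12]. We include it in the form that we need.

**Lemma 4.2 (Identical scenarios)** *For every integer $M\ge1$, there is a random instance on which any algorithm with fewer than $M$ evaluations has error at least $1/(2\sqrt M)$ with probability at least $7/8$.*

**Proof:** Let $\Lambda=\{1,\dots,M\}$, $b=1/\sqrt M$ and $\beta=b/(6M)$. Give every scenario the loss:

$$f(x)=\max\Big\{0,\ \max_{t\le M}\,(b-x[t]-2\beta t)\Big\}.$$

The subgradient returned is that of the first maximal piece. The point with $x[t]=b$ for all $t$, and zeros elsewhere, shows that $F^*=0$.

At evaluation $j$, the simulator discloses label $j$ and answers as if the pieces $t>j$ were absent. On (13), those pieces are strictly below piece $j$, so the answer is correct. Label $M$ is never disclosed. On (13), the output thus has loss at least $b-\beta-2\beta M\ge b/2$. □

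### 4.2 Parallel Chains

**Theorem 4.3 (Cost of finding the tail)** *Let $m,T,r$ be positive integers with $K\le rmT\le N/2$. There is a random instance on which any algorithm with at most $NT/(128r)$ evaluations has error at least $1/(4\sqrt{mT^3})$ with probability at least $3/4$.*

**Proof:** *Step 1: the instance.* The labels are the pairs $(c,t)$, where $c\le m$ is a chain and $t\le T$ is a position. Let $b=1/\sqrt{mT}$ and $\beta=b/(4T)$. Define the *links*:

$$\ell_{c,1}(x)=b-x[c,1],\qquad\ell_{c,t}(x)=x[c,t-1]-x[c,t]-2\beta\quad(t\ge2).$$

Assign $r$ *host* scenarios to each link. The sets of hosts are disjoint, uniformly random and independent of $\sigma$. A host of $(c,t)$ has the loss $\max\{0,\ell_{c,t}\}$, and returns the subgradient 0 when that loss is 0. All other scenarios have the loss 0.

The point with all labeled coordinates equal to $b$, and zeros elsewhere, lies in $X$ and shows that $F^*=0$. Since $K\le rmT$, the $K$ largest losses have an average at least that of the $rmT$ hosts:

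$$F(x)\ge\frac1{mT}\sum_{c,t}\max\{0,\ell_{c,t}(x)\}.\tag{14}$$

*Step 2: the simulator.* Call a link *available* if it is the first of its chain or if the preceding label has been disclosed. When a host of an available link is evaluated, the simulator discloses the label of that link and answers truthfully. To every other evaluation, it answers with value 0 and subgradient 0.

Lemma 4.1 applies, with the hosts and the seed of the algorithm as the independent randomness. An unavailable link involves two undisclosed labels, so on (13) it is negative at the query point. The answers are then correct.

*Step 3: the rate of progress.* Call a link *fast* if its label is disclosed within $N/(64r)$ evaluations after the link becomes available.

Fix $(c,t)$. Condition on the seed, on $\sigma$, on the hosts in the other chains, and on the hosts of the earlier links of chain $c$. The hosts of $(c,t)$ then form a uniform $r$-subset of a set of at least $N/2$ scenarios.

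Until $(c,t)$ is disclosed, the simulated run is the one in which the links $(c,t),\dots,(c,T)$ are deleted. That run is fixed by the conditioning. Hence $(c,t)$ is fast only if its hosts meet a fixed set of at most $N/(64r)$ scenarios, which has probability at most $1/32$.

Call a chain *complete* if its last label is disclosed. With at most $NT/(128r)$ evaluations, at least half the links of a complete chain are fast. If at least $m/2$ chains are complete, there are thus at least $mT/4$ fast links. The expected number of fast links is at most $mT/32$, so this event has probability at most $1/8$.

*Step 4: the error.* With probability at least $3/4$, (13) holds and more than $m/2$ chains are incomplete. For each of these chains, the output $x$ satisfies:

$$\sum_{t=1}^T\ell_{c,t}(x)=b-x[c,T]-2\beta(T-1)\ge b-2\beta T=\frac b2.$$

By (14), $F(x)\ge b/(4T)=1/(4\sqrt{mT^3})$. □

### 4.3 Proof of Theorem 2.2 (b)

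Let $M=\lfloor(36\varepsilon)^{-2}\rfloor\ge1$. Then $M=\Theta(\varepsilon^{-2})$ and $6\varepsilon\le1/(6\sqrt M)$. Lemma 4.2 gives $q^*\ge M$.

Let $K'=\min\{K,M\}$, and choose:

$$r=\Big\lceil\frac K{K'}\Big\rceil,\qquad T=\Big\lfloor\min\Big\{M^{1/3},\sqrt{M/K'}\Big\}\Big\rfloor\ge1,\qquad m=\Big\lceil\frac{K'}T\Big\rceil.$$

Then $rmT\ge K$ and $mT^3\le K'T^2+T^3\le2M$. There are two cases:

- If $rmT\le N/2$, Theorem 4.3 applies. Its error is at least $1/(4\sqrt{2M})>6\varepsilon$, so $q^*>NT/(128r)$.
- If $rmT>N/2$, then $NT/r<2mT^2\le4M\le4q^*$.

In both cases, $q^*\ge NT/(128r)$. If $K\le M$, then $r=1$ and $T\ge\frac12\min\{M^{1/3},\sqrt{M/K}\}$. If $K>M$, then $T=1$ and $r\le2K/M$. Therefore:

$$\frac Tr\ge\frac12\min\Big\{M^{1/3},\ \sqrt{\frac MK},\ \frac MK\Big\}.$$

Together with $q^*\ge M$, this proves (4). The dimensions required by Lemma 4.1 are polynomial in $N$ and $1/\varepsilon$. □

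## 5 Newsvendor Problems

The algorithm performs $O(n)$ arithmetic operations and at most one projection per evaluation, together with linear-time selections of the thresholds $\tau(x)$. We apply it to two models of [3], with divisible orders. Let $C=N+N/(\varepsilon\sqrt K)+\varepsilon^{-2}$.

### 5.1 Multiple Items

Item $j\le n$ has unit cost $c_j>0$, markup factor $m_j>0$ and discount factor $t_j>0$. The orders satisfy $\mathbf Q\ge0$ and a budget constraint. The profit is:

$$\pi(\mathbf Q,\mathbf d)=\sum_{j=1}^nc_j\big[m_jQ_j+(m_j+t_j)\min(0,d_j-Q_j)\big].$$

Let $U_j>0$ be the largest observed demand for item $j$, and let $\gamma_j=c_j\max\{m_j,t_j\}$.

**Theorem 5.1 (Multiple items)** *With $O(nC)$ arithmetic operations, we can find orders whose trimmed profit is within $\varepsilon\sum_j\gamma_jU_j$ of the optimum, with probability at least $2/3$.*

**Proof:** Lowering an order $Q_j>U_j$ to $U_j$ increases the profit in every scenario, so we may impose $Q_j\le U_j$. Use the variables $Q_j\sqrt{\gamma_j/U_j}$. Both the range of the $j$-th variable and the absolute slope of the profit in it are at most $\sqrt{\gamma_jU_j}$. We may thus take $GD=\sum_j\gamma_jU_j$.

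An evaluation takes $O(n)$ operations. So does the projection onto a box with one linear constraint (Brucker [6]). We conclude with Theorem 2.2 (a). □

### 5.2 Multiple Time Periods

Orders for periods $0,\dots,T-1$ are fixed in advance, and their total is at most $U$. Let $Y_t$ be the cumulative order through period $t$, and let $I_t=I+Y_t-\sum_{s\le t}d_s$ be the inventory, where $I$ is the initial stock. With nonnegative price $p$, unit cost $c$, holding cost $h^+$ and shortage cost $h^-$, the profit is:

$$\pi(\mathbf Y,\mathbf d)=p\sum_td_t-cY_{T-1}-\sum_t\max\{h^+I_t,\ -(p+h^-)I_t\}.$$

**Theorem 5.2 (Multiple periods)** *Let $h=\max\{h^+,p+h^-\}$. With $O(TC)$ arithmetic operations, we can find orders whose trimmed profit is within $\varepsilon U(c\sqrt T+hT)$ of the optimum, with probability at least $2/3$.*

**Proof:** The feasible set $\{0\le Y_0\le\dots\le Y_{T-1}\le U\}$ has diameter at most $U\sqrt T$, and the profit is $(c+h\sqrt T)$-Lipschitz. An evaluation takes $O(T)$ operations. The projection is an isotonic regression followed by truncation to $[0,U]$, and also takes $O(T)$ operations. We conclude with Theorem 2.2 (a). □

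**Remark:** The lower bound (4) concerns general concave profits accessed through evaluations. It does not show that Theorems 5.1 and 5.2 are optimal, since in these models the data can be read directly.

## 6 Conclusions

We have strengthened the tractability theorem of Bertsimas and Thiele into a bound on the work required to solve the trimmed problem. For Lipschitz concave profits in large dimension, and $\varepsilon^{-2/3}\le K\le\varepsilon^{-2}$, the number of scenario evaluations has exact order $\varepsilon^{-2}+N/(\varepsilon\sqrt K)$. Outside this range, our lower bound matches the earlier algorithms for bounded profits up to logarithmic factors. We have not determined whether those factors can be removed when $K<\varepsilon^{-2/3}$. The constants have not been optimized, and the practical performance of the method remains to be tested.

## References

[1] Allen-Zhu, Z. (2018): Katyusha: The first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research,* 18(221):1-51.

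[2] Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A. (2021): Stochastic bias-reduced gradient methods. *Advances in Neural Information Processing Systems,* 34.

[3] Bertsimas, D., Thiele, A. (2005): A data-driven approach to newsvendor problems. Technical report, Massachusetts Institute of Technology.

[4] Besbes, O., Mouchtaki, O. (2023): How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science,* 69(10):5848-5865.

[5] Besbes, O., Rieger, A. (2026): Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.

[6] Brucker, P. (1984): An $O(n)$ algorithm for quadratic knapsack problems. *Operations Research Letters,* 3(3):163-166.

[7] Carmon, Y., Hausler, D. (2022): Distributionally robust optimization via ball oracle acceleration. *Advances in Neural Information Processing Systems,* 35.

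[8] Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A. (2021): Thinking inside the ball: Near-optimal minimization of the maximal loss. *Proceedings of the 34th Conference on Learning Theory.*

[9] Frank, M., Wolfe, P. (1956): An algorithm for quadratic programming. *Naval Research Logistics Quarterly,* 3:95-110.

[10] Lan, G. (2016): Gradient sliding for composite optimization. *Mathematical Programming,* 159:201-235.

[11] Levy, D., Carmon, Y., Duchi, J., Sidford, A. (2020): Large-scale methods for distributionally robust optimization. *Advances in Neural Information Processing Systems,* 33.

[12] Nemirovski, A., Yudin, D. (1983): *Problem Complexity and Method Efficiency in Optimization,* Wiley.

[13] Ogryczak, W., Tamir, A. (2003): Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters,* 85(3):117-122.

[14] Rockafellar, R.T., Uryasev, S. (2000): Optimization of conditional value-at-risk. *Journal of Risk,* 2(3):21-41.

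[15] Thekumparampil, K., Jain, P., Netrapalli, P., Oh, S. (2020): Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *Advances in Neural Information Processing Systems,* 33.

[16] Woodworth, B., Srebro, N. (2016): Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems,* 29.

[17] Zhou, K., Shang, F., Cheng, J. (2018): A simple stochastic variance reduced algorithm with fast convergence rates. *Proceedings of the 35th International Conference on Machine Learning.*
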